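# Optimal redundancy for stable recovery of signals from frame coefficients with random erasures at unknown locations

Claude

*Autonomous unpublished manuscript*

**Abstract** Recovering every signal in $\mathbb R^n$ from every pattern of erasures at unknown locations requires at least $2n-1$ received frame coefficients. We determine what is needed when each coefficient survives independently with probability $\sigma\in(0,1)$, and each signal must be recovered with probability tending to one. The threshold for the redundancy $N/n$ is $\max\{2,1/\sigma\}$. Thus for $\sigma\le1/2$ about $n$ received coefficients suffice, as when the locations are known. For noise-free data, almost every frame attains this threshold and the optimal error exponent, even if the order of the coefficients is lost. For noisy ordered data and large $n$, we construct Parseval frames whose redundancy is within a factor $1+\varepsilon$ of the threshold. They are decoded by a dynamic program and one linear program. For each signal, with probability at least $1-e^{-cn}$, the error is at most $C\sigma^{-1/2}$ times the norm of the noise. The order $\sigma^{-1/2}$ is optimal even for known locations. The constants depend only on $\varepsilon$ but are not explicit.

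**Keywords** frames, random erasures, unknown locations, stable recovery, totally robust frames

**MSC(2020)** 42C15, 94A12, 94B60

## 1 Introduction

The redundancy of a frame protects a signal against the loss of coefficients. When the receiver knows which coefficients are missing, this has been studied for both random losses [8, 20] and adversarial losses [7]. Han and Sun [14] and Han, Lv and Sun [12] considered the harder situation in which the surviving coefficients arrive in order but without their indices.

We first fix the terminology. We identify a frame $\{\varphi_j\}_{1\le j\le N}$ for $\mathbb R^n$ with its analysis operator $Tf=(\langle f,\varphi_j\rangle)_{j}$, an $N\times n$ matrix. Frame vectors may be repeated. The frame is Parseval if $T$ is an isometry. For $I=\{i_1<\cdots<i_k\}$ we put $T^If=(\langle f,\varphi_{i_l}\rangle)_{1\le l\le k}$. The receiver sees $T^If+e$, where $e$ is noise, and is not told $I$.

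**Definition 1.1** (See [12]). A frame is totally robust with respect to $m$ erasures if $T^If=T^Jg$ and $|I|=|J|=N-m$ imply $f=g$.

Total robustness forces $N-m\ge2n-1$, and almost every frame has it when $N-m\ge2n$ [12]. If a null set of signals is given up, then $n+1$ coefficients suffice, and the frame is called almost robust [14]. The main theorem of [12] shows that this saving has a price: the reconstruction algorithm for an almost robust frame is stable only if the frame is totally robust. The stability constant in [12] is not estimated, and the algorithm examines all $\binom Nm$ erasure patterns.

It thus appears that stable recovery requires twice as many coefficients as the dimension. However, total robustness allows the losses to be chosen with knowledge of the signal. In a packet network the signal is arbitrary, while the losses are usually random. The purpose of this paper is to find the redundancy and the stability that are possible in this situation. The following model contains both kinds of losses.

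**Definition 1.2.** Let $0<\sigma\le1$ and $m\ge0$. Each coefficient of $f$ survives independently with probability $\sigma$. An adversary who knows $f$ and the survivors then erases at most $m$ more, and the rest are delivered in order. The *failure probability* $P_{\sigma,m}(T)$ is the infimum, over measurable reconstruction maps, of the supremum, over all signals $f$ and all adversaries, of the probability that the output is not $f$.

Write $B(k)$ for a binomial random variable with parameters $k$ and $\sigma$. Our first result bounds the failure probability from both sides.

**Theorem 1.3.** (i) *For every frame, with $N'=\max\{N-2n+2,1\}$,*
$$P_{\sigma,m}(T)\ge\max\Big\{\mathbb P\big(B(N)<n+m\big),\ \tfrac12\,\mathbb P\big(B(N')\le m\big)\Big\}.$$

(ii) *Let $N\ge2n$. For almost every $N\times n$ matrix $T$ and every $D\ge1$,*
$$P_{\sigma,m}(T)\le\mathbb P\big(B(N)<n+m+D\big)+N^{2+2n/D}\,\mathbb P\big(B(N-2n+1)\le m\big).$$
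*This bound remains true if the delivered coefficients are permuted arbitrarily.*

For $\sigma=1$ and $D=n$, part (ii) says that almost every frame is totally robust when $N-m\ge2n$, which is [12, Theorem 1.5]. For $\sigma<1$ the factor $2$ is replaced by $\max\{1,2\sigma\}$.

**Corollary 1.4.** *Fix $0<\sigma<1$. Let $N\to\infty$ with $n/N\to R\in(0,1)$ and $m/N\to\delta\in[0,\sigma)$.*

(i) *If $\sigma-\delta>\max\{1,2\sigma\}R$, then $P_{\sigma,m}(T)\to0$ exponentially fast for almost every choice of the frames.*

(ii) *If $\sigma-\delta<\max\{1,2\sigma\}R$, then $\liminf P_{\sigma,m}(T)\ge(1-\sigma)/2$ for every choice of the frames.*

(iii) *If $m=0$ and $R<\min\{\sigma,1/2\}$, then for almost every choice of the frames*
$$\lim\frac1N\ln\frac1{P_{\sigma,0}(T)}=\min\Big\{R\ln\frac R\sigma+(1-R)\ln\frac{1-R}{1-\sigma},\ (1-2R)\ln\frac1{1-\sigma}\Big\},\tag{1.1}$$
*and no choice gives a larger exponent. For $\sigma\le1/2$ the minimum is the first term, which is the optimal exponent for known locations.*

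For $m=0$ the threshold for $N/n$ is therefore $\max\{2,1/\sigma\}$. When $\sigma<1/2$, frames near this threshold are far from totally robust. Our main result shows that they can nevertheless be stable and efficiently decodable, with a constant that does not depend on the dimension.

**Theorem 1.5.** *For every $\varepsilon>0$ there are $C,c>0$ and $n_0$ with the following property. For all $0<\sigma<1$ and $n\ge n_0$ there are a Parseval frame for $\mathbb R^n$ with*
$$N\le(1+\varepsilon)\max\{2,1/\sigma\}\,n$$
*and a reconstruction map $y\mapsto\hat f(y)$ as follows. Let $I$ contain each index independently with probability $\sigma$. For every $f\in\mathbb R^n$, with probability at least $1-e^{-cn}$,*
$$\|\hat f(T^If+e)-f\|\le C\sigma^{-1/2}\|e\|\qquad\text{for all }e\in\mathbb R^{|I|}.\tag{1.2}$$
*The map is computed by at most $Cn^4$ arithmetic operations, followed by one linear program with at most $Cn$ variables and constraints.*

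The noise may depend on $f$ and $I$, and the algorithm needs no bound on $\|e\|$ or $\|f\|$. The redundancy is optimal by Corollary 1.4, and the dependence on $\sigma$ is optimal by the next statement.

**Proposition 1.6.** *Let $\|T\|\le1$. Suppose that a reconstruction map, which may even be told $I$, satisfies (1.2) for each $f$ with probability at least $2/3$. Then $C\ge1/2$.*

Theorem 1.5 has some limitations. It concerns random erasures only ($m=0$), and it uses the order of the coefficients. Its constants are not explicit, and its frames are produced by a random construction. We do not claim that these frames also attain (1.1).

We now comment on earlier work. The count $2n$ also governs recovery from unordered coefficients [13, 19]. Over finite fields it appears as the half-Singleton bound for linear codes [4], and the obstruction at rate $1/2$ for a single deletion goes back to [1]. All of these results concern worst-case errors. For random deletions and large alphabets, rates near $\sigma$ are known to be achievable by codes that need not be linear [6]. The probabilistic version of almost robustness in [17] still excludes a set of signals. Haghighatshoar and Caire [11] obtained a stability estimate for Gaussian frames with a small fraction of erasures, up to an error proportional to the norm of the signal. We know of no earlier determination of the threshold, for frames or for linear codes, when every signal must be recovered from random erasures.

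Several devices in the proofs are borrowed. Confining a list of candidates to a subspace of small dimension is familiar from list decoding [9]. Inner codes that vary with the position, decoded by dynamic programming and analyzed over several consecutive blocks, appear in [5]. Lemma 5.1 is a variant of the self-matching property of synchronization strings [10]. Repetition is used for high deletion probabilities in [16], and our last decoding step is the $\ell_1$ method of [3].

The paper is organized as follows. Section 2 proves Theorem 1.3, Corollary 1.4 and Proposition 1.6. Section 3 shows that exact recovery with high probability implies stable recovery with high probability. Section 4 applies this to short segments of coefficients. Section 5 assembles the segments and proves Theorem 1.5. Section 6 gives two examples.

**Notation.** We write $[k]=\{1,\dots,k\}$ and $x_+=\max\{x,0\}$. An unmarked norm is Euclidean. An entry of a vector *occurs in* another vector if it equals some entry of that vector. Entries are always counted by position.

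## 2 The redundancy threshold

We need two lemmas on generic matrices.

**Lemma 2.1.** *Let $Z$ be a semialgebraic set. For $z\in Z$, let $E_z$ be a system of linear forms on $\mathbb R^q$ whose coefficients are polynomials in $z$. If $\operatorname{rank}E_z>\dim Z$ for all $z\in Z$, then for almost every $G\in\mathbb R^q$ there is no $z\in Z$ with $E_zG=0$.*

*Proof.* The semialgebraic set $\{(z,G):E_zG=0\}$ has fibers of dimension less than $q-\dim Z$ over $Z$. Hence it has dimension less than $q$, and so does its projection to $\mathbb R^q$ (see [2]). □

Each use of this lemma below involves only finitely many systems. The unknown $G$ is the list of all rows of the matrices concerned.

**Lemma 2.2.** *Let $1\le a\le b$. Almost every finite family of $b\times a$ matrices has the following properties, for every member $G$.*

(i) *Any $a$ rows of $G$ are linearly independent.*

(ii) *Let $G_1,\dots,G_t$ be distinct members, let $u_1,\dots,u_t\in\mathbb R^a$, and let $D>0$. At most $(tb^2)^{1+ta/D}$ vectors $z$ are such that at least $a+D$ entries of $Gz$ occur in $(G_1u_1,\dots,G_tu_t)$.*

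(iii) *If $u\ne0$ and $z\ne u$, then at most $2a-1$ entries of $Gu$ occur in $Gz$.*

*Proof.* Part (i) is clear. Denote the rows of $G$ by $g_p$.

(ii) Put $u_0=u_k$ if $G=G_k$, and $u_0=0$ if $G$ is none of the $G_k$. Suppose that $z_1,\dots,z_d$ have the stated property and are linearly independent modulo $\operatorname{span}\{u_0\}$.

Regard $\langle g_p,z_i\rangle$ and the entries of the $G_ku_k$ as linear forms in the rows. The former are linearly independent modulo the latter. The coincidences therefore give at least $d(a+D)$ independent equations, while the parameters $(u_k)$ and $(z_i)$ range over a set of dimension at most $(t+d)a$. By Lemma 2.1, $dD\le ta$.

Hence all the vectors $z$ in question lie in one subspace $U$ with $\dim U\le1+ta/D$. By (i), among the rows at which $Gz$ has a coincidence there are $\dim U$ that are independent on $U$. These rows and the corresponding values determine $z$, and there are at most $(b\cdot tb)^{\dim U}$ ways to choose them.

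(iii) Suppose that $\langle g_p,u\rangle=\langle g_{\pi(p)},z\rangle$ for all $p$ in a set $A$. There are two cases.

Case 1. $u$ and $z$ are linearly independent. Then the $|A|$ equations are independent. We may normalize $(u,z)$ to the unit sphere of $\mathbb R^{2a}$, so Lemma 2.1 gives $|A|\le2a-1$.

Case 2. $z=\lambda u$ with $\lambda\ne1$. Normalize $\|u\|=1$. The equations read $x_p=\lambda x_{\pi(p)}$, where the forms $x_p=\langle g_p,u\rangle$ are independent. A linear relation among the equations is supported on the cycles of $\pi$. A cycle of length $\ell$ carries one relation if $\lambda^\ell=1$, and none otherwise. For $\lambda\ne-1$ the rank is thus $|A|$, and Lemma 2.1 gives $|A|\le a$. For $\lambda=-1$ the rank is at least $|A|/2$ and the only parameter is $u$, so $|A|\le2a-2$. This completes the proof. □

*Proof of Theorem 1.3.* (i) If fewer than $n+m$ coefficients survive, let the adversary keep at most the first $n-1$ of them. For a Gaussian signal, the conditional distribution of $f$ given these coefficients and their indices has no atoms. Every reconstruction then fails almost surely, which gives the first bound.

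For the second bound, put $q=N-N'=\min\{2n-2,N-1\}$ and consider the equations
$$\langle f,\varphi_{j+1}\rangle=\langle g,\varphi_j\rangle,\qquad1\le j\le q.\tag{2.1}$$
Their solution space has dimension at least two. If every solution had $f=g$, some nonzero solution would also satisfy $\langle f,\varphi_1\rangle=0$. The first $q+1$ coefficients of $f$ would then vanish, and $(f,0)$ would be a solution, a contradiction. So (2.1) has a solution with $f\ne g$.

When $f$ is sent, the adversary erases all survivors outside $\{2,\dots,q+1\}$ if there are at most $m$ of them. When $g$ is sent, the adversary does the same outside $[q]$. In both cases this is possible with probability $\mathbb P(B(N')\le m)$, and the delivered sequences then have the same distribution. For one of the two signals, the reconstruction fails with at least half of this probability.

(ii) Apply Lemma 2.2 to $T$, with $t=1$. Call $g$ *consistent* if the entries of $Tg$ contain the delivered values, counted with multiplicity. The receiver outputs the consistent signal if it is unique.

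Fix $f$ and suppose that at least $n+m+D$ coefficients survive. Then each consistent $g$ belongs to a list, depending only on $f$, of at most $N^{2+2n/D}$ vectors. If $f=0$, Lemma 2.2(i) gives $g=0$. If $f\ne0$ and $g\ne f$, at least $N-2n+1$ entries of $Tf$ do not occur in $Tg$, and $g$ can be consistent only if at most $m$ of them survive. A union bound over the list completes the proof. □

*Proof of Corollary 1.4.* (i) The hypothesis means that $R+\delta<\sigma$ and $\delta<\sigma(1-2R)$. Take $D$ to be a small fixed multiple of $N$. Both probabilities in Theorem 1.3(ii) are then exponentially small, and the factor $N^{2+2n/D}$ is polynomial in $N$.

(ii) If $R+\delta>\sigma$, the first lower bound in Theorem 1.3(i) tends to $1$. Otherwise $\delta>\sigma(1-2R)$. If $\delta>0$, the second bound tends to $1/2$. If $\delta=0$, then eventually $N'=1$, and the second bound is at least $(1-\sigma)/2$.

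(iii) Take $D=\sqrt N$, so that $N^{2+2n/D}=e^{o(N)}$. By Stirling's formula, the two bounds of Theorem 1.3 both have the exponent (1.1).

The first term of (1.1) minus the second is convex in $R$. It vanishes at $R=0$, and it is nonpositive at $R=\sigma$ when $\sigma\le1/2$. So in that case the first term is the minimum. With known locations, the optimal failure probability is $\mathbb P(B(N)<n)$, whose exponent is this first term. □

*Proof of Proposition 1.6.* Fix a unit vector $f$. Since $\mathbb E\|T^If\|^2\le\sigma$, we have $\|T^If\|\le2\sqrt\sigma$ with probability at least $3/4$. Hence for some $I$ this inequality holds together with (1.2) for both $f$ and $-f$. The noise $e=\mp T^If$ turns the data of both signals into zero. The common output is within $2C$ of $f$ and of $-f$, so $C\ge1/2$. □

## 3 From exact recovery to stable recovery

By [12, Theorem 1.4], exact recovery under all patterns implies stability. The next lemma is a probabilistic counterpart. Its point is that the constant is independent of the signal, although the exceptional patterns depend on the signal.

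**Lemma 3.1.** *Let $E$ and $F$ be Euclidean spaces, and let $\mathcal A$ be a finite set of linear maps from $E\times F$ to Euclidean spaces. There is a constant $C_1$, depending only on $\mathcal A$, with the following property.*

*To each point $\omega$ of a finite probability space assign a set $\mathcal A_\omega$ of pairs $(A,Z)$, where $A\in\mathcal A$ and $\emptyset\ne Z\subset E\times F$. Suppose that for every $u\in E$,*
$$\mathbb P\big(\exists (A,Z)\in\mathcal A_\omega,\ \exists u'\in F:\ A(u,u')=0,\ (u,u')\notin Z\big)\le\alpha.\tag{3.1}$$
*Then for every $u\in E$, with probability at least $1-(\dim E+1)\alpha$,*
$$\operatorname{dist}\big((u,u'),Z\big)\le C_1\|A(u,u')\|\quad\text{for all }(A,Z)\in\mathcal A_\omega\text{ and }u'\in F.\tag{3.2}$$

*Proof.* Let $W_A$ be the projection of $\ker A$ to $E$. Since $\mathcal A$ is finite and the spaces are finite-dimensional, there is $c_1\ge1$ such that:

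(a) $\operatorname{dist}(x,\ker A)\le c_1\|Ax\|$ for all $x$;

(b) every $v\in W_A$ is the projection of an element of $\ker A$ of norm at most $c_1\|v\|$;

(c) $\operatorname{dist}(u,\bigcap_{A\in\mathcal S}W_A)\le c_1\max_{A\in\mathcal S}\operatorname{dist}(u,W_A)$ for all $u$ and all nonempty $\mathcal S\subset\mathcal A$.

Put $C_1=3c_1^3$ and fix $u$. List the outcomes $\omega_1,\omega_2,\dots$ for which (3.2) fails, and choose a witness $(A_l,Z_l,u'_l)$ for each. Order them so that $\rho_l=\|A_l(u,u_l')\|$ is nondecreasing. Let $v_l$ be the orthogonal projection of $u$ onto $\bigcap_{j\le l}W_{A_j}$. By (a) and (c), $\|u-v_l\|\le c_1^2\rho_l$.

By (a), there is $(x,x')\in\ker A_l$ within $c_1\rho_l$ of $(u,u_l')$. The vector $v_l-x$ lies in $W_{A_l}$ and has norm at most $2c_1^2\rho_l$. By (b), there is a point $(v_l,v_l')\in\ker A_l$ within $C_1\rho_l$ of $(u,u_l')$. Since (3.2) fails, this point is not in $Z_l$.

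Thus $\omega_l$ belongs to the event in (3.1) for the vector $v_l$. The subspaces $\bigcap_{j\le l}W_{A_j}$ decrease, so $v_l$ takes at most $\dim E+1$ values. This completes the proof. □

## 4 Alignments of two segments

The constant in Lemma 3.1 comes with no estimate. We will apply the lemma only to segments whose length does not depend on $n$.

Fix $0<\varepsilon\le1/20$, and put $\theta=\varepsilon^2/4$ and $H=54/\theta$. Given $\sigma$, let
$$r=\max\{1,\lfloor\varepsilon/\sigma\rfloor\},\qquad\mu=r\sigma,\qquad s=1-(1-\sigma)^r,\qquad s_*=\min\{s,1/2\}.$$
Each coefficient will be sent $r$ times. So $\mu$ is the expected number of its surviving copies, and $s$ is the probability that some copy survives. We have
$$\varepsilon/2\le\mu\le1,\qquad(1-\varepsilon)\mu\le s\le\mu,\qquad s_*\ge\varepsilon/4.\tag{4.1}$$

Let $t\ge26/\theta$, $K$ and $w$ be positive integers. A *piece* consists of $w$ consecutive positions, a *block* of $t$ pieces, and a *segment* of $t$ blocks. Put
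$$b=tw,\qquad L=t^2w,\qquad\gamma=\frac1{4t^2},\qquad a=\lfloor(1-\varepsilon)s_*b\rfloor.$$
We take $w\ge4/\varepsilon^2$, so that
$$(1-2\varepsilon)s_*b\le a\le(s_*-\theta)b.\tag{4.2}$$

For each *type* $\tau\in[K]$ and each $k\in[t]$, let $G_{\tau,k}$ be a $b\times a$ matrix. Put $G_\tau=\operatorname{diag}(G_{\tau,1},\dots,G_{\tau,t})$. It acts on vectors $u=(u_1,\dots,u_t)$ with $u_k\in\mathbb R^a$.

A *pattern* is a vector $\nu$ of $L$ nonnegative integers. Position $p$ is *used* if $\nu_p\ge1$. The *index sequence* of $\nu$ lists the positions in increasing order, with $p$ repeated $\nu_p$ times. The *random pattern* has independent entries distributed as $B(r)$. A pattern is *regular* if in each piece
$$\Big|\sum_p\nu_p-\mu w\Big|\le\gamma\mu w,\qquad\#\{p:\nu_p\ge1\}\ge(1-\gamma)sw.$$

**Definition 4.1.** An *alignment* is a tuple $(\tau,\nu,\tau',\nu',d)$, where $\tau,\tau'$ are types, $\nu,\nu'$ are regular patterns with index sequences $(i_l),(j_l)$, and $d$ is an integer. Whenever $i_l$ and $j_{l+d}$ are both defined, we call them *partners*. We require that there is at least one such $l$. The residual map of the alignment is
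$$A(u,u')=\big((G_\tau u)_{i_l}-(G_{\tau'}u')_{j_{l+d}}\big)_l.$$
Put $\Delta=d/\mu$. The alignment is *straight* if $\tau=\tau'$ and $|\Delta|\le3w$, and *skew* otherwise. A block of either segment is *involved* if one of its positions has a partner.

For a straight alignment let $Z=\{(u,u'):u=u'\}$. For a skew alignment let $Z$ be the set of $(u,u')$ for which at most $H$ involved blocks, in the two segments together, carry a nonzero vector.

In a regular pattern, the first $c$ pieces contribute $c\mu w$ indices, up to an error of $\mu w/4$. Hence $|i_l-l/\mu|\le5w/4$, and likewise for $j_l$. This gives two facts.

(F1) Partners $p,p'$ satisfy $|p'-p-\Delta|\le3w$.

(F2) A used position $p$ of the first segment has a partner if $p+\Delta\in(3w,L-3w]$. A used position $p'$ of the second has a partner if $p'-\Delta\in(3w,L-3w]$.

**Lemma 4.2.** *Put $\Lambda=(tb^2)^{1+2t/\theta}$. Outside a null set of matrices that depends only on $a,b,t,K$, the following holds. For every $\tau$ and $u$, the probability that the random pattern $\nu$ admits an alignment $(\tau,\nu,\tau',\nu',d)$ and a vector $u'$ with $A(u,u')=0$ and $(u,u')\notin Z$ is at most*
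$$K2^{t+2}(\Lambda+1)^te^{-\varepsilon w/4}.$$

*Proof.* Fix $\tau$ and $u$, and put $X=G_\tau u$. Call $z$ a *candidate* for $(\tau',k)$ if at least $a+\theta b/2$ entries of $G_{\tau',k}z$ occur in $X$. By Lemma 2.2(ii), each $(\tau',k)$ has at most $\Lambda$ candidates.

We will specify a family $\mathcal F$ of at most $K2^{t+2}(\Lambda+1)^t$ sets of positions. It will not depend on $\nu$, and each member will have at least $w$ elements. We show that the event in the lemma forces $\nu$ to vanish on some member of $\mathcal F$. This suffices, because $(1-s)^w\le e^{-\varepsilon w/4}$.

Suppose that $A(u,u')=0$, and put $Y=G_{\tau'}u'$. There are two cases.

**Case 1.** The alignment is straight.

The *core* of a block is obtained by removing its first six and last six pieces. By (F1) and (F2), a used position in the core of block $k$ of either segment has a partner in block $k$ of the other. By (4.2), the number of positions used by $\nu'$ in a core is at least
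$$(t-12)(1-\gamma)sw\ge(s-\theta/2)b\ge a+\theta b/2.$$
Hence each $u'_k$ is a candidate. If $u_k=0$, then $u'_k=0$ by Lemma 2.2(i).

Suppose that $u_k\ne0$ and $u_k'\ne u_k$. Let $F$ be the set of positions $p$ in the core of block $k$ such that $X_p$ does not occur in $G_{\tau,k}u_k'$. Then $\nu$ vanishes on $F$. By Lemma 2.2(iii),
$$|F|\ge b-12w-2a\ge2\theta b-12w\ge w.$$
The set $F$ is determined by $k$ and the candidate. We put these sets, at most $t\Lambda$ in number, into $\mathcal F$.

**Case 2.** The alignment is skew.

Regard block $k$ as the interval $J_k=((k-1)b,kb]$. Put $\omega_0=\max\{0,-\Delta\}$ and $\omega_1=\min\{L,L-\Delta\}$. Call block $k$ of the first segment *inner* if $J_k\subset(\omega_0+2b,\omega_1-2b]$. Call block $k$ of the second segment *inner* if $J_k-\Delta\subset(\omega_0+3w,\omega_1-3w]$.

By (F1) and (F2), we have the following.

- Every used position of an inner block has a partner. In particular, $u'_k$ is a candidate for each inner block $k$ of the second segment.
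- The partners of positions in inner blocks of the first segment lie in inner blocks of the second.
- Each segment has at most $8$ involved blocks that are not inner.
- If $\tau=\tau'$, then $p'-p$ is nonzero and has the sign of $\Delta$ for all partners $p,p'$.

Let $P$ be the set of inner blocks of the first segment with $u_k\ne0$. Call a position $p$ in a block of $P$ *matched* if $X_p=Y_{p'}$ for some $p'$ in an inner block of the second segment. When $\tau=\tau'$, we also require $p'-p$ to be nonzero with the sign of $\Delta$. Let $F$ be the set of unmatched positions in the blocks of $P$. Then $\nu$ vanishes on $F$.

The set $F$ is determined by $\tau'$, the sign of $\Delta$, the set $P$, and the inner blocks of the second segment together with their candidates. There are at most $K2^{t+1}(\Lambda+1)^t$ possibilities. We put those with $|F|\ge w$ into $\mathcal F$. It remains to show that $|F|<w$ implies $(u,u')\in Z$.

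Split the inner blocks of the second segment with $u_k'\ne0$ into two sets. The set $Q_0$ consists of those for which $\tau=\tau'$, $k\in P$ and $u'_k=\lambda_ku_k$ for a scalar $\lambda_k$. The set $Q$ consists of the others. Put $x=|P|$ and $y=|Q|$. We collect two kinds of equations.

First, each matched position gives an equation $X_p=Y_{p'}$. There are at least $b(x-1)$ of these.

Second, at most $x+8$ involved blocks of the first segment carry a nonzero vector. By (F1), the partners of each such block meet at most $t+7$ pieces. Hence at least
$$ty-(t+7)(x+8)\ge t(y-x-16)$$
pieces in the blocks of $Q$ contain no partner of a nonzero block. Each used position $p'$ of such a piece gives an equation $Y_{p'}=0$. By regularity, there are at least $b(s(y-x)_+-17)$ of these.

These equations are linearly independent as forms in the rows of the matrices. Indeed, the forms $X_p$ over the blocks of $P$ and $Y_{p'}$ over the blocks of $Q$ are jointly independent. Modulo the latter, an equation of the first kind becomes either $X_p=0$ or $X_p=\lambda_kX_{p'}$ with $k\in Q_0$. In the second event $p'-p$ is nonzero and has a fixed sign, so the system is triangular.

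The parameters are the $u_k$ with $k\in P$, the $u'_k$ with $k\in Q$, and at most $t$ scalars $\lambda_k$. Apply Lemma 2.1 to all systems of this form, which are finite in number and do not involve $\sigma$. We obtain
$$b\big(x+s(y-x)_+-18\big)\le a(x+y)+t\le b\big((s_*-\theta)(x+y)+1\big).$$
Since $2s_*\le1$ and $s_*\le s$,
$$x+s(y-x)_+\ge s_*\big(2x+(y-x)_+\big)\ge s_*(x+y).$$
Therefore $x+y\le19/\theta$. As $|Q_0|\le x$, the number of involved blocks that carry a nonzero vector is at most $2(x+y)+16\le H$. This completes the proof. □

**Proposition 4.3.** *Given $\varepsilon,t,K$, there are $w$ and $C_1$ with the following property. For every $\sigma$ there are matrices $G_{\tau,k}$ with orthonormal columns such that, for every $\tau$ and $u$, the random pattern $\nu$ satisfies the following with probability at least $1-1/(2t)$. It is regular, and for every alignment $(\tau,\nu,\tau',\nu',d)$ and every $u'$:*

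(i) *if the alignment is straight, then $\|u-u'\|\le2C_1\|A(u,u')\|$;*

(ii) *if it is skew, then at most $H$ involved blocks carry a vector of norm greater than $C_1\|A(u,u')\|$.*

*Proof.* The conclusion of Lemma 4.2 depends only on the column spaces of the matrices, so we may orthonormalize the columns. For given $w$, fix one admissible family for each $a\le b$.

Regular index sequences have length at most $2L$. Hence, as $\sigma$ varies, only finitely many residual maps arise, and Lemma 3.1 provides one constant $C_1$ for all $\sigma$. Inequality (3.2) implies (i) and (ii). It fails with probability at most
$$(L+1)K2^{t+2}(\Lambda+1)^te^{-\varepsilon w/4}.$$
This tends to $0$ as $w\to\infty$, because $L$ and $\Lambda$ grow polynomially in $w$. By (4.1) and Chernoff's inequality, the probability that $\nu$ is not regular also tends to $0$, uniformly in $\sigma$. Choosing $w$ large completes the proof. □

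## 5 Construction of stable frames

We first choose the types so that different segments of the same type are rarely compared. A *chain* is a set of pairs of integers that is totally ordered by the coordinatewise order.

**Lemma 5.1.** *Let $0<\eta<1$ and $K=\lceil(4e/\eta)^4\rceil$. For every $V$ there is $\tau:[V]\to[K]$ such that every chain of pairs $(v,v')$ with $v\ne v'$ and $\tau(v)=\tau(v')$ has at most $2\eta V$ elements.*

*Proof.* Choose $\tau$ uniformly at random, and put $q=\lceil\eta V\rceil$. The number of chains with $q$ elements is at most $\binom{V+q-1}{q}^2\le(2e/\eta)^{2q}$.

Consider such a chain with $v<v'$ throughout. One of its two coordinates takes at least $q/2$ values. Reveal $\tau$ in increasing order if this is the second coordinate, and in decreasing order otherwise. This shows that all the equalities $\tau(v)=\tau(v')$ hold with probability at most $K^{-q/2}$.

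So with probability at least $1-4^{-q}$ no such chain satisfies all its equalities. By symmetry, the same then holds for chains with $v>v'$. □

We also use Kashin's theorem.

**Proposition 5.2** (See [15] and [18, Chapter 6]). *For every $\varepsilon\in(0,1)$ there is $\kappa\in(0,1]$ such that, whenever $n\le(1-\varepsilon)N_1$, there is an isometry $\Phi:\mathbb R^n\to\mathbb R^{N_1}$ with $\|\Phi h\|_1\ge\kappa\sqrt{N_1}\|h\|$ for all $h$. A uniformly random isometry has this property with probability tending to one as $N_1\to\infty$.*

**Construction of the frame.** Fix $0<\varepsilon\le1/20$ and use the notation of Section 4. Take $\kappa$ from Proposition 5.2, and put $t=\lceil352H/\kappa^2\rceil$ and $\eta=1/t$. Take $K$ from Lemma 5.1, and then $w$, $C_1$ and the matrices from Proposition 4.3. Let
$$V=\Big\lceil\frac n{(1-\varepsilon)at}\Big\rceil,\qquad N_1=atV,\qquad S=\mu L.$$
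A signal $f$ is encoded in three steps.

(i) Write $\Phi f=(u^1,\dots,u^V)$ with $u^v\in\mathbb R^{at}$.

(ii) Form $(G_{\tau(1)}u^1,\dots,G_{\tau(V)}u^V)$, with $\tau$ as in Lemma 5.1.

(iii) Replace each entry by $r$ consecutive copies, each divided by $\sqrt r$.

Every step is an isometry, so this defines a Parseval frame with $N=rLV$.

**Reconstruction algorithm.** Let $y$ be the received sequence multiplied by $\sqrt r$, and let $M$ be its length. If $M>2SV$, or if step (i) below has no feasible choice, output $0$.

(i) Cut $y$ into $V$ consecutive, possibly empty, intervals, and declare at most $\eta V$ of them *free*. For each other interval $v$, choose a vector $\hat u^v$ and a regular pattern whose index sequence has the length of that interval. The cost of the interval is the squared distance between it and the vector $G_{\tau(v)}\hat u^v$ read along the index sequence. Minimize the total cost. For free intervals put $\hat u^v=0$.

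(ii) With $\hat u=(\hat u^1,\dots,\hat u^V)$, output a minimizer $\hat f$ of $\|\Phi g-\hat u\|_1$ over $g\in\mathbb R^n$.

Step (i) is a dynamic program. A state records the number of intervals chosen, the number of symbols consumed and the number of free intervals. There are $O(n^3)$ states, each with $O(n)$ transitions. The cost of a transition is the minimum of a bounded number of least squares problems of bounded size. Step (ii) is a linear program with $O(n)$ variables and constraints. The implied constants depend only on $\varepsilon$.

*Proof of Theorem 1.5.* It suffices to obtain the factor $1+10\varepsilon$ in place of $1+\varepsilon$.

First, we bound the redundancy. If $r=1$, then $r/s_*=\max\{2,1/\sigma\}$. If $r\ge2$, then $s_*=s$, and $r/s_*\le1/((1-\varepsilon)\sigma)$ by (4.1). By (4.2), for $n\ge L/\varepsilon$,
$$\frac Nn\le\frac{1+\varepsilon}{(1-\varepsilon)^2(1-2\varepsilon)}\max\{2,1/\sigma\}\le(1+10\varepsilon)\max\{2,1/\sigma\}.$$

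Next, fix $f$. The erasures induce independent random patterns on the $V$ segments. Call segment $v$ *good* if its pattern satisfies the conclusion of Proposition 4.3 for $\tau(v)$ and $u^v$. By the inequalities of Hoeffding and Chernoff, the two conditions
$$\#\{v:\ v\text{ is not good}\}\le\eta V,\qquad M\le(1+\eta)SV\tag{5.1}$$
hold with probability at least $1-e^{-\eta^2V/2}-e^{-\eta^2SV/3}$. Since $V\ge n/L$ and $S\ge1$, this is at least $1-e^{-cn}$ for $n\ge n_0$. We show that (5.1) implies (1.2).

Let $e$ be arbitrary, and put $e'=\sqrt r\,e$. The true cutting, with the segments that are not good declared free, is feasible in step (i) and costs at most $\|e'\|^2$. Hence the optimal choice costs at most $\|e'\|^2$.

Every received symbol belongs to a true segment $v$ and to a decoded segment $v'$. Call the set of symbols with given $(v,v')$ a *cell*. The nonempty cells form a chain, so there are at most $2V$ of them. Call a cell *proper* if $v$ is good and $v'$ is not free. A proper cell defines an alignment. It contains at most $2S$ symbols, and each block of its two segments contains at most $2\eta S$ symbols.

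By the triangle inequality, the squared residuals $\|A(u^v,\hat u^{v'})\|^2$ of the proper cells have sum at most $4\|e'\|^2$. Put
$$\rho=2\|e'\|/\sqrt{\eta V}.$$
We discard the following symbols.

(a) *Those outside proper cells.* The good segments hold at least $(1-\eta)(1-\gamma)SV$ symbols, and so do the decoded segments that are not free. By (5.1), we discard at most $6\eta SV$ symbols.

(b) *Those in proper cells with $v\ne v'$ and $\tau(v)=\tau(v')$.* By Lemma 5.1, there are at most $4\eta SV$ of them.

(c) *Those in proper cells whose residual exceeds $\rho$.* There are at most $\eta V$ such cells, and hence at most $2\eta SV$ such symbols.

(d) *Those in the remaining skew cells whose true block or decoded block carries a vector of norm greater than $C_1\rho$.* By Proposition 4.3(ii), there are at most $2V\cdot H\cdot2\eta S$ of them.

In total, at most $5H\eta SV$ symbols are discarded. A block of a regular pattern contains at least $\eta S/2$ symbols. Hence at most $V+10HV$ true blocks contain no retained symbol, and the same is true of the decoded blocks.

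Call $(v,k)$ *exceptional* if the true block $(v,k)$ or the decoded block $(v,k)$ contains no retained symbol. At most $22HV$ of the $tV$ pairs are exceptional. We claim that all other pairs satisfy
$$\|\hat u^v_k-u^v_k\|\le2C_1\rho.\tag{5.2}$$
Choose a retained symbol in each of the two blocks. If one of them lies in a straight cell, then that cell is $(v,v)$ by (b), and (5.2) follows from Proposition 4.3(i). If both lie in skew cells, then both $u^v_k$ and $\hat u^v_k$ have norm at most $C_1\rho$ by (d). This proves the claim.

Finally, we analyze step (ii). Put $\xi=\hat u-\Phi f$, and let $\Gamma\subset[N_1]$ be the set of coordinates of the exceptional blocks. By the choice of $t$ and by (5.2),
$$|\Gamma|\le\kappa^2N_1/16,\qquad\|\xi_{\Gamma^c}\|\le2C_1\rho\sqrt{tV}=4C_1t\|e'\|.$$
Put $h=\hat f-f$. Minimality gives $\|\Phi h-\xi\|_1\le\|\xi\|_1$, and therefore
$$\kappa\sqrt{N_1}\|h\|\le\|\Phi h\|_1\le2\|(\Phi h)_\Gamma\|_1+2\|\xi_{\Gamma^c}\|_1\le\frac\kappa2\sqrt{N_1}\|h\|+2\sqrt{N_1}\|\xi_{\Gamma^c}\|.$$
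Since $r\le1/\sigma$, we conclude that
$$\|\hat f-f\|\le\frac{16C_1t}{\kappa}\,\sigma^{-1/2}\|e\|.$$
The numbers $C_1$, $t$ and $\kappa$ depend only on $\varepsilon$. This completes the proof. □

## 6 Examples

The first example compares the redundancy thresholds of three models.

**Example 6.1.** Suppose that a fraction $\sigma$ of the coefficients is received. The asymptotic thresholds for $N/n$, when every signal must be recovered, are as follows.

| Erasures | Threshold | $\sigma=0.9$ | $\sigma=0.5$ | $\sigma=0.1$ |
|---|---|---|---|---|
| Known locations | $1/\sigma$ | $10/9$ | $2$ | $10$ |
| Unknown, random | $\max\{2,1/\sigma\}$ | $2$ | $2$ | $10$ |
| Unknown, worst case [12] | $2/\sigma$ | $20/9$ | $4$ | $20$ |

The second example shows that the exceptional patterns in Theorem 1.3(ii) have to depend on the signal.

**Example 6.2.** Let $n\le k\le2n-1$ and $N\ge2k$. For almost every frame, *every* set $I=\{i_1<\cdots<i_k\}$ is ambiguous for some signal.

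To see this, choose $d\in\{0,\dots,N-k\}$ different from all the numbers $i_l-l$, and put $J=\{d+1,\dots,d+k\}$. Since $k<2n$, the equation $T^If=T^Jg$ has a nonzero solution $(f,g)$. The increasing map $i_l\mapsto d+l$ has no fixed point and hence no cycle. So for almost every frame the $k$ vectors $\varphi_{i_l}-\varphi_{d+l}$ span $\mathbb R^n$, which forces $f\ne g$.

Now fix $\sigma<1/2$ and $0<\varepsilon<1$, and take $N=\lceil(1+\varepsilon)n/\sigma\rceil$ with $n$ large. With probability tending to one, the set of survivors has a size $k$ as above, and so it confuses some pair of signals. Yet by Corollary 1.4, each individual signal is recovered except with exponentially small probability.
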